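\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exm}{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cJ}{\mathcal J}
\newcommand{\eps}{\varepsilon}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\spec}{sp}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[State feedback regulation and loss of derivatives]{A Frequency-wise Criterion for State Feedback Regulation of Smooth Signals, with the Sharp Loss of Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

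{\bf Abstract.} {\small We study the state feedback regulation problem (SFRP) for polynomially stabilizable plants on Hilbert spaces, with bounded control and observation operators and finitely many outputs. The exosystem is an arbitrary isometric group on a Banach space. We prove that all sufficiently smooth signals with frequencies in a given closed set can be regulated if and only if each single frequency $s$ of this set can be regulated with a state and an input of size $O((1+|s|)^\nu)$, for some $\nu\ge0$. No Sylvester equation is assumed to be solvable, and transmission zeros are allowed. If the closed loop resolvent is $O(|s|^\alpha)$, then $\nu+\alpha+2$ H\"older--Zygmund derivatives suffice. Under a polynomial non-resonance condition, any number greater than $\nu+(\alpha+1)/2$ suffices. Both ranges are optimal for this class of plants, endpoints included, already for scalar plants and signals. Exponential stabilizability is the case $\alpha=0$.}

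\section{INTRODUCTION}

Consider the plant
\begin{equation}\label{plant}
\left\{\begin{array}{rcll}
\dot z(t)&=&Az(t)+Bu(t)+B_dv(t),& t\ge0,\quad z(0)=z_0,\\
e(t)&=&Cz(t)-C_rv(t),& t\ge0 .
\end{array}\right.
\end{equation}
The state $z$, the input $u$, the exogenous signal $v$ and the error $e$ take values in complex Hilbert spaces $Z,U,V,Y$. The operator $A$ generates a $C_0$-semigroup $T_A(t)$, and $B,B_d,C,C_r$ are bounded. Thus $B_dv$ is a disturbance and $C_rv$ a reference. Except in Example \ref{infinite}, we assume that
\[
\dim Y<\infty .
\]
The signal comes from an exosystem
\begin{equation}\label{exo}
\dot w(t)=Sw(t),\qquad v(t)=Fw(t),\qquad w(0)=w_0,
\end{equation}
where $S$ generates an isometric $C_0$-group $T_S(t)$ on a Banach space $W$ and $F\in\cL(W,V)$. The basic example is the translation group on $BUC(\R,V)$, with $F$ the evaluation at $0$. We put $P=B_dF$ and $Q=C_rF$. With $V=Z\times Y$, every pair of bounded operators $P,Q$ has this form.

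The SFRP asks for a law $u=Kz+Lw$ which stabilizes the plant and makes $e(t)$ tend to $0$. Francis \cite{Francis} showed in finite dimensions that this amounts to solving the regulator equations
\begin{equation}\label{RE}
\left\{\begin{array}{rcll}
\Pi S&=&A\Pi+B\Gamma+P&\text{on }D(S),\\
C\Pi&=&Q&\text{on }W.
\end{array}\right.
\end{equation}
There, these equations can be tested at the eigenvalues of $S$, one at a time \cite{Hautus}. Byrnes, Lauk\'o, Gilliam and Shubov \cite{Byrnes}, and later Natarajan, Gilliam and Weiss \cite{NGW}, obtained the equivalence and tests at eigenvalues for infinite-dimensional plants with exponentially stable closed loop. Immonen and Pohjolainen determined which periodic signals an exponentially stabilizable plant can track \cite{IP1}. They also showed that \eqref{RE} remains sufficient for the general exosystem \eqref{exo} under strong stabilizability \cite{IP2,Immonen}.

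Boulite, Bouslous, Maniar and Saij \cite{BBMS} introduced the SFRP for polynomially stabilizable plants, and their paper is our starting point. Their necessary conditions, and their solution of the periodic SISO problem, assume that $BL+P$ is \emph{conform}. As they show, this means that the first regulator equation is already solvable. The characterizations in \cite{PP,Paunonen} make a similar hypothesis, which is verified by summing over a basis of (generalized) eigenvectors of $S$. For the uncontrolled equation, polynomial stability is known to give periodic responses to periodic forcing with a finite loss of derivatives \cite{GMW,LR}.

This leaves a basic question. Can one decide from the plant alone, one frequency at a time, whether general bounded signals can be regulated, and how smooth must they be? For $v(t)=e^{ist}v$, the regulator equations reduce to
\begin{equation}\label{tone}
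(is-A)z=Bu+B_dv,\qquad Cz=C_rv .
\end{equation}
Let $\Lambda\subset\R$ be closed, let $\nu\ge0$, and write $\jb s=1+|s|$. Our condition is the following.
\begin{itemize}
\item[$(\mathrm T_\nu)$] There is $c>0$ such that, for all $s\in\Lambda$ and $v\in V$, the system \eqref{tone} has a solution $(z,u)\in D(A)\times U$ with $\|z\|+\|u\|\le c\jb s^\nu\|v\|$.
\end{itemize}

Suppose that the plant is polynomially stabilizable of order $\alpha\ge0$, and let $W_\beta$ denote the exosystem states having $\beta$ derivatives (both notions are defined in Section \ref{prelim}). We prove three statements.
\begin{itemize}
\item There is a $\beta$ such that the SFRP is solvable on $W_\beta$ for all exosystems with $\sigma(S)\subset i\Lambda$ if and only if $(\mathrm T_\nu)$ holds for some $\nu$. The same is true of the regulator equations (Theorem \ref{char}).
\item Under $(\mathrm T_\nu)$ one can take any $\beta\ge\nu+\alpha+2$. If the transfer function has a polynomially bounded right inverse on $i\Lambda$, one can take any $\beta>\nu+(\alpha+1)/2$ (Theorem \ref{main}).
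\item For no $\alpha,\nu\ge0$ can either range of $\beta$ be enlarged. Outside these ranges there are scalar plants and almost periodic signals for which no bounded input at all achieves regulation (Theorem \ref{sharp}).
\end{itemize}
No conformity, no admissibility of the reference signals and no eigenvectors of $S$ are needed. To our knowledge the results are new even for exponentially stable plants. Unlike \cite{BBMS}, we require the plant to act on Hilbert spaces and to have finitely many outputs. The latter restriction cannot be removed from Theorem \ref{main} (Example \ref{infinite}).

The difficulty is that $(\mathrm T_\nu)$ gives no control on how the solution of \eqref{tone} depends on $s$. Near transmission zeros it can oscillate on arbitrarily small scales, whereas we need a Fourier multiplier acting on bounded functions. We regard the solution spaces of \eqref{tone} as a holomorphic family of subspaces. Jensen's formula bounds the Dirichlet integral of the corresponding orthogonal projections. These projections satisfy an elliptic equation with a Jacobian right-hand side, and an estimate of Wente's type then gives the multiplier bound, with a constant that does not depend on the scales.

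Section \ref{prelim} contains preliminaries, and Sections \ref{suff} and \ref{nec} treat sufficiency and necessity. Section \ref{appl} proves optimality and ends with a damped wave equation.

\section{Preliminaries on polynomial stability and smooth signals}\label{prelim}

We write $a\lesssim b$ if $a\le cb$ with a constant independent of the running variables and indices.

\begin{defn}
An operator $K\in\cL(Z,U)$ is \emph{stabilizing of order} $\alpha\ge0$ if $A_K=A+BK$ generates a bounded semigroup $T_K(t)$, $i\R\subset\rho(A_K)$, and $\|R(is,A_K)\|\lesssim\jb s^\alpha$ for $s\in\R$.
\end{defn}

For a bounded semigroup and $\alpha>0$, the resolvent condition is equivalent to $\|T_K(t)A_K^{-1}\|=O(t^{-1/\alpha})$ \cite{BT}, which is the notion used in \cite{BBMS}. For $\alpha=0$ it is equivalent to exponential stability \cite{Pruss}. In both cases $T_K(t)\to0$ strongly. The Neumann series and the bound $\|R(\lambda,A_K)\|\lesssim1/\re\lambda$ for $\re\lambda>0$ give $c_0>0$ such that
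\begin{equation}\label{res}
\|R(x+is,A_K)\|\lesssim\jb s^\alpha\qquad\text{for }x\ge-c_0\jb s^{-\alpha}.
\end{equation}

\begin{defn}[cf.\ \cite{BBMS}]
The SFRP is \emph{solvable on} $W$ if there are a stabilizing $K$, of some order $\alpha$, and $L\in\cL(W,U)$ such that the law $u=Kz+Lw$ gives $e(t)\to0$ for all $z_0\in Z$, $w_0\in W$, and $\|e(t)\|=O(t^{-1/\alpha})$ for $z_0\in D(A)$, $w_0\in D(S)$. If $\alpha=0$, the last condition is replaced by exponential decay.
\end{defn}

By a solution of \eqref{RE} on $W$ we mean $\Pi\in\cL(W,Z)$ and $\Gamma\in\cL(W,U)$ with $\Pi D(S)\subset D(A)$ which satisfy these equations.

We now define smoothness. For a compactly supported function $f$ on $\R$ put $k_f(t)=\frac1{2\pi}\int e^{ist}f(s)\,ds$. Fix $\phi_0\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$, and let $\phi_n(s)=\phi_0(2^{-n}s)-\phi_0(2^{1-n}s)$ for $n\ge1$. Every $w\in W$ is the sum of its pieces
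\[
w^{(n)}=\int k_{\phi_n}(t)\,T_S(-t)w\,dt,\qquad n\ge0 .
\]
For $\beta>0$ set
\[
W_\beta=\{w\in W:\ 2^{n\beta}\|w^{(n)}\|\to0\},\qquad \|w\|_\beta=\sup_n2^{n\beta}\|w^{(n)}\|.
\]
This is a Banach space on which $T_S(t)$ is an isometric $C_0$-group, generated by the part of $S$ in $W_\beta$. So it is again an exosystem. We have $D(S^k)\subset W_k$ for integers $k\ge1$. For $W=BUC(\R,V)$, the space $W_\beta$ is the little H\"older--Zygmund space, which contains the bounded H\"older class $C^\gamma$ for every $\gamma>\beta$.

The spectrum $\spec(v)$ of a bounded continuous function is the support of its Fourier transform. We use two standard facts. If $\sigma(S)\subset i\Lambda$, then every signal $FT_S(\cdot)w$ has spectrum in $\Lambda$. If the Fourier transform of $k\in L^1(\R)$ vanishes near $\spec(v)$, then $k*v=0$.

We call a compactly supported Lipschitz function on $\R$, with values in a Banach space, a \emph{symbol}. For a symbol $f$ put
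\[
\omega_f(\delta)=\sup_{|\tau|\le\delta}\Big(\int\|f(s+\tau)-f(s)\|^2ds\Big)^{1/2},\qquad
|f|_*=\int_0^\infty\omega_f(\delta)\,\delta^{-3/2}\,d\delta .
\]
This is the norm of the Besov space $\dot B^{1/2}_{2,1}$. It is invariant under translations and dilations. If $f$ is supported in an interval of length $l$, then $\omega_f(\delta)\le\sqrt{2l}\,\min\{2\|f\|_\infty,\delta\operatorname{Lip}f\}$. This and the monotonicity of $\omega_f$ give
\begin{equation}\label{elem}
|f|_*\lesssim\big(l\,\|f\|_\infty\operatorname{Lip}f\big)^{1/2},\qquad \omega_f(\delta)\le\delta^{1/2}|f|_* .
\end{equation}

The next lemma is an operator form of the classical arguments of Bernstein and of Beurling and Pollard; see \cite{Kahane}.

\begin{lem}\label{mult}
Let $\cH$ be a Hilbert space, $f:\R\to\cL(V,\cH)$ a symbol, and $v:\R\to V$ bounded and continuous. The formula
\[
\langle f\{v\},x\rangle=\int\langle v(-t),k_f(t)^*x\rangle\,dt,\qquad x\in\cH,
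\]
defines a vector $f\{v\}\in\cH$ with the following properties.
\begin{enumerate}
\item[(i)] $\|f\{v\}\|\lesssim|f|_*\|v\|_\infty$, with an absolute constant.
\item[(ii)] $f\{v\}$ depends only on the values of $f$ on $\spec(v)$.
\item[(iii)] Let $\spec(v)$ be compact. Then $f\{v'\}=(isf)\{v\}$. If $f$ equals a constant $f_0$ on $\spec(v)$, then $f\{v\}=f_0v(0)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Plancherel's theorem for $s\mapsto f(s)^*x$ gives, for $\tau>0$,
\[
\int|e^{i\tau t}-1|^2\|k_f(t)^*x\|^2dt\le\omega_f(\tau)^2\|x\|^2 .
\]
By the Cauchy--Schwarz inequality, $\int_{1\le\tau|t|\le2}\|k_f(t)^*x\|\,dt\lesssim\tau^{-1/2}\omega_f(\tau)\|x\|$. Integrating against $d\tau/\tau$ yields $\int\|k_f(t)^*x\|\,dt\lesssim|f|_*\|x\|$.

(ii) If $f$ vanishes near $\spec(v)$, then $f\{v\}=0$. To see this, expand $v$ in an orthonormal basis of the closed span of its range, and use the scalar case and dominated convergence. If $f$ only vanishes on $\spec(v)$, let $\theta_\eta(s)=\min\{1,(2-\operatorname{dist}(s,\spec (v))/\eta)_+\}$. Then $f\{v\}=(\theta_\eta f)\{v\}$. The symbol $\theta_\eta f$ is $O(\eta)$ and has Lipschitz constant $O(1)$, so $|\theta_\eta f|_*\to0$ as $\eta\to0$, by \eqref{elem}.

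(iii) Take $\theta\in C_c^\infty(\R)$ equal to $1$ near $\spec(v)$. Then $v=k_\theta*v$ and $v'=k_{is\theta}*v$. Apply Fubini's theorem and (ii).
\end{proof}

For a trigonometric polynomial $v=\sum_s e^{is\cdot}v_s$ we have $f\{v\}=\sum_sf(s)v_s$. In that case we use the notation for any function $f$.

\section{Sufficient conditions for the solvability of the SFRP}\label{suff}

We begin with an estimate for the kernels of a holomorphic operator function. It plays the role of the known Besov estimates for a rational function in terms of its degree \cite{Peller}. Step 3 of the proof is a form of Wente's inequality \cite{Wente}, in the spirit of its refinements in \cite{Tartar,CLMS}. We give the argument because we need it for operator-valued functions.

Fix $\chi\in C_c^\infty(\{|\zeta|<2\})$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$.

\begin{lem}\label{key}
Let $\cH$ be a Hilbert space and let $g:\{|\zeta|<8\}\to\cL(\cH,\C^r)$ be holomorphic. Put $\varphi=\log\det(gg^*)$. Suppose that $g(x_0)$ is onto for some $x_0\in[-1,1]$, and that $\varphi\le\varphi(x_0)+d$ on the disc. Where $g$ is onto, let $q$ be the orthogonal projection onto $(\ker g)^\perp$. Then $g$ fails to be onto at no more than $cd$ points of $[-1,1]$, the function $q$ extends smoothly to the disc, and
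\[
\big|(\chi q)|_\R\big|_*\le c\,(1+d).
\]
The constant $c$ depends only on $r$.
\end{lem}

\begin{proof}
In this proof operators carry the Hilbert--Schmidt norm, which is submultiplicative and dominates the operator norm. Write $\zeta=x+iy$, $\partial=\frac12(\partial_x-i\partial_y)$ and $\cJ(b,a)=b_xa_y-b_ya_x$.

\emph{Step 1: two identities.} Where $g$ is onto, $q=g^*(gg^*)^{-1}g$. Differentiation gives
\begin{equation}\label{dq}
\partial q=g^*(gg^*)^{-1}g'(I-q),\qquad
\partial\bar\partial\varphi=\operatorname{tr}\big[(gg^*)^{-1}g'(I-q)g'^*\big]=\|\partial q\|^2 .
\end{equation}
Since $\bar\partial q=(\partial q)^*$, we have $\partial q=q\,\partial q$ and $q\,\bar\partial q=0$. Apply $\bar\partial$ to the first of these relations and $\partial$ to the second, and subtract. This gives $\partial\bar\partial q=\bar\partial q\,\partial q-\partial q\,\bar\partial q$. Therefore
\begin{equation}\label{pde}
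\Delta\varphi=\|\nabla q\|^2,\qquad \Delta q=-2i\,\cJ(q,q).
\end{equation}

\emph{Step 2: the Dirichlet integral.} Choose $\iota:\C^r\to\cH$ with $\det(g(x_0)\iota)\ne0$. The set $\Sigma$ of points where $g$ is not onto consists of zeros of $\det(g\iota)$, so it is discrete. Let $\zeta_1\in\Sigma$. After a unitary change of coordinates in $\C^r$, one row of $g$ vanishes at $\zeta_1$. Divide this row by $\zeta-\zeta_1$. This leaves $\ker g(\zeta)$ unchanged for $\zeta\ne\zeta_1$, subtracts $\log|\zeta-\zeta_1|^2$ from $\varphi$, and lowers the order of the zero of $\det(g\iota)$. After finitely many such steps the function is onto at $\zeta_1$.

Hence $q$ extends smoothly, the second identity in \eqref{pde} holds everywhere, and $\varphi$ is subharmonic with
\[
\Delta\varphi=\|\nabla q\|^2\,dx\,dy+4\pi\sum_{\zeta\in\Sigma}m_\zeta\delta_\zeta,\qquad m_\zeta\ge1 .
\]
Jensen's formula on $|\zeta-x_0|\le6$ gives $\int\log^+(6/|\zeta-x_0|)\,d(\Delta\varphi)\le2\pi d$. The integrand is at least $\log\frac32$ on $|\zeta|<3$. Thus
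\begin{equation}\label{energy}
\int_{|\zeta|<3}\|\nabla q\|^2+\#\big(\Sigma\cap\{|\zeta|<3\}\big)\lesssim d .
\end{equation}

\emph{Step 3: the Jacobian estimate.} Take $\tilde\chi\in C_c^\infty(\{|\zeta|<3\})$ equal to $1$ on $|\zeta|\le2$, and put $a=\tilde\chi q$, $b=\chi q$. Since $\|q\|^2=r$, we have $\|a\|_{H^1}^2+\|b\|_{H^1}^2\lesssim1+d$. Moreover $\cJ(b,a)=\chi\cJ(q,q)+q(\chi_xq_y-\chi_yq_x)$. So \eqref{pde} and \eqref{energy} give
\begin{equation}\label{lap}
\Delta b=-2i\,\cJ(b,a)+f,\qquad \|f\|_{L^2}^2\lesssim1+d .
\end{equation}
Let $(\cP_k)_{k\ge0}$ be the usual inhomogeneous Littlewood--Paley decomposition on $\R^2$. Put $a_j=\cP_ja$, $b_l=\cP_lb$, $\mathsf a_j=2^j\|a_j\|_{L^2}$ and $\mathsf b_l=2^l\|b_l\|_{L^2}$. Then $\sum_j(\mathsf a_j^2+\mathsf b_j^2)\lesssim1+d$. We claim that
\begin{equation}\label{para}
\sum_k2^{-k}\|\cP_k\cJ(b_l,a_j)\|_{L^2}\lesssim2^{-|j-l|}\,\mathsf a_j\mathsf b_l .
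\end{equation}
If $|j-l|\ge4$, only indices with $|k-\max(j,l)|\le3$ contribute. Estimating the factor of lower frequency in $L^\infty$ by Bernstein's inequality, we get $\|\cJ(b_l,a_j)\|_{L^2}\lesssim2^{\min(j,l)}\mathsf a_j\mathsf b_l$, and \eqref{para} follows. If $|j-l|\le3$, only indices $k\le j+6$ contribute. Here we write $\cJ(b_l,a_j)=\partial_x(b_l\,\partial_ya_j)-\partial_y(b_l\,\partial_xa_j)$. Bernstein's inequality from $L^1$ to $L^2$ gives
\[
\|\cP_k\cJ(b_l,a_j)\|_{L^2}\lesssim2^{2k}\|b_l\|_{L^2}\|\nabla a_j\|_{L^2}\lesssim2^{2k-l}\mathsf a_j\mathsf b_l ,
\]
and \eqref{para} follows again. Since $\mathsf b_k\lesssim2^{-k}\|\cP_k\Delta b\|_{L^2}$ for $k\ge1$, we conclude from \eqref{lap}, \eqref{para} and the Cauchy--Schwarz inequality that $\sum_k\mathsf b_k\lesssim1+d$.

\emph{Step 4: restriction to the line.} By Bernstein's inequality in the variable $y$,
\[
\|b_k(\cdot,0)\|_{L^2(\R)}\lesssim2^{-k/2}\mathsf b_k,\qquad \|\partial_xb_k(\cdot,0)\|_{L^2(\R)}\lesssim2^{k/2}\mathsf b_k .
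\]
Hence $\omega_{b|_\R}(\delta)\lesssim\sum_k\min\{1,2^k\delta\}2^{-k/2}\mathsf b_k$. Integrating against $\delta^{-3/2}d\delta$ gives $\big|b|_\R\big|_*\lesssim\sum_k\mathsf b_k\lesssim1+d$.
\end{proof}

In the rest of this section $K$ is stabilizing of order $\alpha$, and $G(\lambda)=CR(\lambda,A_K)B$. The polynomial non-resonance condition reads as follows.
\begin{itemize}
\item[(N)] There is $m\ge0$ such that, for $s\in\Lambda$, the operator $G(is)$ has a right inverse of norm $\lesssim\jb s^m$.
\end{itemize}
For pure tracking, that is $V=Y$, $B_d=0$ and $C_r=I$, condition $(\mathrm T_\nu)$ implies (N). Indeed, \eqref{tone} then gives $G(is)(u-Kz)=v$.

\begin{prop}\label{symbols}
Assume $(\mathrm T_\nu)$, and let $\Lambda_n=\Lambda\cap[-2^{n+1},2^{n+1}]$. There are symbols $h_n:\R\to\cL(V,Z\times U)$, $n\ge0$, such that $h_n(s)v$ solves \eqref{tone} for all $s\in\Lambda_n$, $v\in V$, and
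\begin{equation}\label{est1}
\sum_n2^{-n(\nu+\alpha+2)}|h_n|_*<\infty .
\end{equation}
If also {\rm(N)} holds, they can be chosen so that
\begin{equation}\label{est2}
|h_n|_*\lesssim(n+1)^2\,2^{n(\nu+(\alpha+1)/2)} .
\end{equation}
\end{prop}

\begin{proof}
Let $\cH=U\times V$. For $\xi=(\ell,v)\in\cH$ put $z=R(\lambda,A_K)(B\ell+B_dv)$ and
\[
E\xi=v,\qquad X(\lambda)\xi=(z,Kz+\ell),\qquad \mathbf G(\lambda)\xi=Cz-C_rv .
\]
The solutions of \eqref{tone} are exactly the vectors $X(is)\xi$ with $E\xi=v$ and $\mathbf G(is)\xi=0$.

Let $r$ be the maximal rank of $\mathbf G(is)$, $s\in\R$. Choose $J:Y\to\C^r$ and an isometry $\iota:\C^r\to\cH$ such that $g=J\mathbf G$ satisfies $\det(g\iota)\not\equiv0$ on $i\R$. Whenever $g(is)$ is onto, $\ker g(is)=\ker\mathbf G(is)$. Put $\varphi=\log\det(gg^*)$. Then $2\log|\det(g(is)\iota)|\le\varphi(is)\lesssim\log(2+|s|)$. By \eqref{res}, the function $(1+\lambda)^{-k}\det(g(\lambda)\iota)$ is bounded and holomorphic in the right half-plane for large $k$. A nonzero function of this kind has a convergent logarithmic integral \cite[Ch.~II]{Garnett}. Hence
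\begin{equation}\label{logint}
\int\frac{|\varphi(is)|}{1+s^2}\,ds<\infty .
\end{equation}
If $r=0$, we read $\varphi=0$, $q_j=0$ and $d_j=0$ in what follows.

\emph{Step 1: local norms.} Fix $n$. Put $M=2^{n\nu}$, $\eps=\eps_02^{-n\alpha}$, $s_j=j\eps$ and $I_j=[s_j-\eps,s_j+\eps]$. We keep only those $j\in\mathbb Z$ for which $I_j$ meets $\Lambda_n$. Their number is $N\lesssim2^{n(\alpha+1)}$. By \eqref{res} and the resolvent identity, we can choose $\eps_0\in(0,1]$, independent of $n$, so that $X$ is holomorphic on the disc $|\lambda-is_j|<8\eps$ and satisfies there
\begin{equation}\label{freeze}
\|X(\lambda)\xi-X(is_j)\xi\|\le\tfrac12\|X(is_j)\xi\| .
\end{equation}
Let $\cH_j$ be the space $\cH$ with the Hilbert norm
\[
|\xi|_j^2=M^{-2}\|X(is_j)\xi\|^2+\|E\xi\|^2 .
\]
Since $\ell=u-Kz$ when $X(is_j)\xi=(z,u)$, we have $2^{-cn}\|\xi\|\lesssim|\xi|_j\lesssim2^{cn}\|\xi\|$ for a fixed $c$. Let $\varphi_j=\log\det(gg^*)$, with the adjoint taken in $\cH_j$. The number $\langle gg^*y,y\rangle$ is the squared norm of the functional $\langle g\,\cdot\,,y\rangle$. Therefore, on the disc,
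\begin{equation}\label{compare}
\varphi_j\lesssim n+1,\qquad\text{and}\qquad|\varphi_j-\varphi|\lesssim n+1\ \text{ where $g$ is onto.}
\end{equation}
Put $d_j=\sup_{|\lambda-is_j|<8\eps}\varphi_j(\lambda)-\max_{s\in I_j}\varphi_j(is)$, and apply Lemma \ref{key} on $\cH_j$ to $\zeta\mapsto g(i(s_j+\eps\zeta))$. In the variable $s$, the function $\chi q$ becomes a symbol $q_j$ with $0\le q_j\le I$ and $|q_j|_*\lesssim1+d_j$. If $s\in I_j$ and $g(is)$ is onto, then $I-q_j(s)$ is the orthogonal projection of $\cH_j$ onto $\ker\mathbf G(is)$.

\emph{Step 2: local solutions.} Let $s\in I_j\cap\Lambda_n$ with $g(is)$ onto, and let $v\in V$. By $(\mathrm T_\nu)$ and \eqref{freeze}, there is $\xi\in\ker\mathbf G(is)$ with $E\xi=v$ and $|\xi|_j\le c_1\|v\|$, where $c_1\ge1$ is independent of $n$ and $j$. With adjoints taken in $\cH_j$,
\[
\|v\|^2=\langle\xi,(I-q_j(s))E^*v\rangle_j\le c_1\|v\|\,|(I-q_j(s))E^*v|_j .
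\]
Since $E$ is a contraction on $\cH_j$, it follows that $c_1^{-2}I\le E(I-q_j(s))E^*\le I$.

Fix $\psi\in C_c^\infty(\R)$ with $\psi(x)=1/x$ on $[c_1^{-2},1]$. For $0\le q\le I$ set
\[
\Phi(q)=(I-q)E^*\,\psi\big(E(I-q)E^*\big).
\]
For bounded self-adjoint $T,T'$ we have $\psi(T)=\int k_\psi(t)e^{-itT}dt$ and $\|e^{-itT}-e^{-itT'}\|\le|t|\,\|T-T'\|$. So $\Phi$ is bounded and Lipschitz in operator norm, uniformly in $n$ and $j$. For $s$ as above, $E\Phi(q_j(s))=I$ and $\mathbf G(is)\Phi(q_j(s))=0$. Define
\[
\theta_j(s)=(1-|s-s_j|/\eps)_+,\qquad f_j(s)=\theta_j(s)X(is)\Phi(q_j(s)),\qquad f=\sum_jf_j .
\]
Since $\sum_j\theta_j=1$ on $\Lambda_n$, the vector $f(s)v$ solves \eqref{tone} at every $s\in\Lambda_n$ where $g(is)$ is onto.

By \eqref{freeze} and Cauchy's estimate, the $\cL(\cH_j,Z\times U)$-valued symbol $\theta_j(s)X(is)$ is $O(M)$ and has Lipschitz constant $O(M/\eps)$. By \eqref{elem}, its norm $|\cdot|_*$ is $O(M)$. The product rule for differences now gives
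\begin{equation}\label{local}
\|f_j\|_\infty\lesssim M,\qquad |f_j|_*\lesssim M+M|q_j|_*\lesssim M(1+d_j).
\end{equation}

\emph{Step 3: proof of \eqref{est1}.} By Lemma \ref{key}, there are $O(\sum_jd_j)$ points $s\in\Lambda_n$ where $g(is)$ is not onto. If such a point is not isolated in $\Lambda_n$, then $f(s)v$ solves \eqref{tone} by continuity, because $A$ is closed. If it is isolated, let $X_sv$ be the solution of \eqref{tone} of minimal norm. It is linear in $v$, and $\|X_s\|\lesssim M$. Add to $f$ the operator $X_s-f(s)$, multiplied by a tent function of height one centred at $s$ and vanishing on the rest of $\Lambda_n$. By dilation invariance, each such term has norm $|\cdot|_*$ of size $O(M)$, however narrow it is. The resulting symbol $h_n$ solves \eqref{tone} on all of $\Lambda_n$, and $|h_n|_*\lesssim M\sum_j(1+d_j)$.

By \eqref{compare}, $d_j\lesssim n+1+\eps^{-1}\int_{I_j}|\varphi(is)|\,ds$. Therefore
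\[
2^{-n(\nu+\alpha+2)}|h_n|_*\lesssim(n+1)2^{-n}+4^{-n}\int_{|s|\le2^{n+2}}|\varphi(is)|\,ds ,
\]
which is summable by \eqref{logint}.

\emph{Step 4: proof of \eqref{est2}.} Assume (N), and put $\eta=2^{-n(m+\alpha)}$. Replace $V$ by $V\times Y$, and $B_d$, $C_r$ by $(v,y)\mapsto B_dv$, $(v,y)\mapsto C_rv+\eta y$. These operators are bounded uniformly in $n$. For $s\in\Lambda_n$, the datum $(0,y)$ has a solution of size $O(\|y\|)$, obtained from $G(is)\ell=\eta y$. So the enlarged system \eqref{tone} still has solutions of size $O(M)$ on $\Lambda_n$, and Steps 1 and 2 apply to it with uniform constants.

We may now take $g=(\mathbf G,-\eta I)$, and then $gg^*\ge\eta^2I$ everywhere. Thus $g$ is always onto, and $d_j\lesssim n+1$ by \eqref{compare}. By \eqref{dq}, the operator norm of $\partial q$ is at most $\|(gg^*)^{-1}\|^{1/2}\|g'\|$. Hence $\operatorname{Lip}f_j\lesssim2^{c_2n}M$ for a fixed $c_2>0$. Together with \eqref{elem} and \eqref{local}, this gives
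\[
\omega_{f_j}(\delta)\lesssim M\min\{2^{c_2n}\delta,\ (n+1)\delta^{1/2},\ 1\}.
\]
For given $s$ and $\tau$, at most four of the differences $f_j(s+\tau)-f_j(s)$ are nonzero, so $\omega_f^2\le4\sum_j\omega_{f_j}^2$. Splitting the integral defining $|f|_*$ at $\delta=2^{-2c_2n}$ and $\delta=1$, we get $|f|_*\lesssim M\sqrt N\,(n+1)^2$. Finally put $h_n(s)v=f(s)(v,0)$.
\end{proof}

We can now prove the main result of this section.

\begin{thm}\label{main}
Let $\dim Y<\infty$, let $K$ be stabilizing of order $\alpha\ge0$, and let $(\mathrm T_\nu)$ hold on the closed set $\Lambda$. Assume that either
\begin{enumerate}
\item[(a)] $\beta\ge\nu+\alpha+2$, or
\item[(b)] {\rm(N)} holds and $\beta>\nu+(\alpha+1)/2$.
\end{enumerate}
Then, for every exosystem \eqref{exo} with $\sigma(S)\subset i\Lambda$, the regulator equations have a solution $(\Pi,\Gamma)$ on $W_\beta$, and the law $u=Kz+(\Gamma-K\Pi)w$ solves the SFRP on $W_\beta$. The closed loop state and input are bounded.
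\end{thm}

\begin{proof}
Let $h_n=(h_n^z,h_n^u)$ be given by Proposition \ref{symbols}. In both cases $\sum_n2^{-n\beta}|h_n|_*<\infty$. For $w\in W_\beta$, the signal $v_n=FT_S(\cdot)w^{(n)}$ has spectrum in $\Lambda_n$, and $\|v_n\|_\infty\lesssim2^{-n\beta}\|w\|_\beta$. By Lemma \ref{mult}(i),
\[
(z_n,u_n)=h_n\{v_n\},\qquad(\Pi w,\Gamma w)=\sum_n(z_n,u_n)
\]
defines bounded operators on $W_\beta$. Fix $\lambda_0\in\rho(A)$. On $\Lambda_n$ we have
\[
h_n^z=R(\lambda_0,A)\big((\lambda_0-is)h_n^z+Bh_n^u+B_d\big),\qquad Ch_n^z=C_r .
\]
Parts (ii) and (iii) of Lemma \ref{mult} turn these identities into
\[
z_n=R(\lambda_0,A)\big(\lambda_0z_n-h_n^z\{v_n'\}+Bu_n+Pw^{(n)}\big),\qquad Cz_n=Qw^{(n)} .
\]
Summing the second one gives $C\Pi=Q$. If $w\in D(S)$ and $Sw\in W_\beta$, then $v_n'=FT_S(\cdot)(Sw)^{(n)}$, and summing the first one gives
\[
\Pi w=R(\lambda_0,A)(\lambda_0\Pi w-\Pi Sw+B\Gamma w+Pw).
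\]
So $\Pi w\in D(A)$ and \eqref{RE} holds.

The rest is as in \cite{IP2,BBMS}. By the first regulator equation, the closed loop state is
\[
z(t)=\Pi T_S(t)w_0+T_K(t)(z_0-\Pi w_0).
\]
This follows by differentiation for data in the domains of the generators, and by density in general. Hence $z$ and $u$ are bounded, and $e(t)=CT_K(t)(z_0-\Pi w_0)$ has the required decay.
\end{proof}

\begin{rem}
The order $m$ in (N) has no influence on $\beta$. Also, the construction of $(\Pi,\Gamma)$ uses only the bound $\|R(\lambda,A_K)\|\lesssim(1+|\lambda|)^\alpha$ on $\re\lambda\ge0$, and not the boundedness of $T_K(t)$.
\end{rem}

\section{Necessary conditions for the solvability of the SFRP}\label{nec}

Once all exosystems with spectrum in $i\Lambda$ are considered, necessity can be read off from single harmonics. Together with Theorem \ref{main}, this gives a characterization with no conformity hypothesis.

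\begin{thm}\label{char}
Let $\dim Y<\infty$, let $\Lambda\subset\R$ be closed, and assume that the plant has a stabilizing feedback of some order. The following are equivalent.
\begin{enumerate}
\item[(i)] There is $\beta>0$ such that the SFRP is solvable on $W_\beta$ for every exosystem with $\sigma(S)\subset i\Lambda$.
\item[(ii)] There is $\beta>0$ such that the regulator equations are solvable on $W_\beta$ for every exosystem with $\sigma(S)\subset i\Lambda$.
\item[(iii)] $(\mathrm T_\nu)$ holds for some $\nu\ge0$.
\end{enumerate}
\end{thm}

\begin{proof}
Theorem \ref{main} shows that (iii) implies (ii), and the end of its proof shows that (ii) implies (i).

Assume (i). Let $W$ be the space of functions in $BUC(\R,V)$ with spectrum in $\Lambda$, with the translation group and $Fw=w(0)$. Then $\sigma(S)\subset i\Lambda$. Let $(K,L)$ solve the SFRP on $W_\beta$, with $K$ of order $\alpha$. For $s\in\Lambda$ and $v\in V$, the state $w_0=e^{is\cdot}v$ satisfies $w_0^{(n)}=\phi_n(s)w_0$, so $\|w_0\|_\beta\lesssim\jb s^\beta\|v\|$. Put
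\[
z=R(is,A_K)(BLw_0+B_dv),\qquad u=Kz+Lw_0 .
\]
The closed loop state starting from $(z,w_0)$ is $e^{ist}z$, and its error is $e^{ist}(Cz-C_rv)$. Since the error tends to $0$, the pair $(z,u)$ solves \eqref{tone}. Thus $(\mathrm T_{\alpha+\beta})$ holds.
\end{proof}

\section{Application: SISO systems and optimality of the exponents}\label{appl}

In this section the exosystem is the translation group on $W=BUC(\R,V)$, and $\Lambda=\R$, unless stated otherwise. We call a signal $v$ \emph{unregulable} if $e(t)\not\to0$ for every $z_0$ and every input which is either bounded, or of the form $u=Kz+u_1$ with $K$ stabilizing and $u_1$ bounded. If $W_\beta$ contains such a signal, then neither the SFRP nor the regulator equations are solvable on $W_\beta$.

Fix $\alpha,\nu\ge0$, and put
\[
\Omega=\{x+is:\ x\ge-\jb s^{-\alpha}\},\qquad O_n=[4^n,2\cdot4^n],\qquad\eps_n=4^{-(n-1)\alpha}\qquad(n\ge1).
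\]

\begin{lem}\label{real}
Let $\Theta_1,\Theta_2$ be bounded and continuous on $\Omega$ and holomorphic in its interior. Assume that $\Theta_1$ has no zero on $i\R$ and that $H(s)=\Theta_2(is)/\Theta_1(is)$ is bounded. Let $f_n$ be trigonometric polynomials with frequencies in $O_n$ such that $\sum_n\|f_n\|_\infty<\infty$ and the partial sums of $\sum_nH\{f_n\}$ are unbounded.

Then there is a plant with $U=V=Y=\C$ and $A$ normal, for which $K=0$ is stabilizing of order $\alpha$ and $(\mathrm T_\nu)$ holds. It has an unregulable almost periodic signal, which belongs to $W_\beta$ whenever $4^{n(\beta-\nu)}\|f_n\|_\infty\to0$. If $\inf_s|\Theta_1(is)|>0$, the plant satisfies {\rm(N)}. If $\Theta_2=1$ and $\nu>\alpha+1$, one can take $B_d=0$ and $C_r=1$.
\end{lem}

\begin{proof}
Put $G_1=(2+\lambda)^{-\alpha-2-\nu}\Theta_1$, $G_2=-(2+\lambda)^{-\alpha-2}\Theta_2$ and $C_r=0$. For the last assertion put instead $G_1=(2+\lambda)^{-\nu}\Theta_1$, $G_2=0$ and $C_r=1$. In both cases $|G_i|\lesssim|2+\lambda|^{-\alpha-2\sigma}$ on $\Omega$ for some $\sigma>\frac12$, and
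\begin{equation}\label{ratio}
\frac{C_r-G_2(is)}{G_1(is)}=(2+is)^\nu H(s).
\end{equation}
Let $A$ be multiplication by $\mu(s)=-\jb s^{-\alpha}+is$ on $Z=L^2(\R)$. It generates a contraction semigroup, and $\|R(is,A)\|\lesssim\jb s^\alpha$. Define
\[
b_i(s)=\jb s^{\sigma}G_i(\mu(s)),\quad Bu=ub_1,\quad B_dv=vb_2,\quad Cz=\frac1{2\pi i}\int\jb s^{-\sigma}z(s)\mu'(s)\,ds .
\]
By Cauchy's formula, $CR(\lambda,A)b_i=G_i(\lambda)$ for $\re\lambda\ge0$. Since $\jb s^\alpha b_i\in L^2$, the vectors $R(is,A)b_i$ are bounded in $s$, and $\langle T_A(\cdot)b_i,x\rangle\in L^1(\R_+)$ for every $x\in Z$. The solution of \eqref{tone} has $u=(2+is)^\nu H(s)v$, so $(\mathrm T_\nu)$ holds. The assertion about (N) is clear.

Let $v_n$ be obtained from $f_n$ by dividing the coefficient of $e^{ist}$ by $(2+is)^\nu$. Multiply $(2+is)^{-\nu}$ by a trapezoidal cutoff equal to $1$ on $O_n$ and supported in $[4^n/2,4^{n+1}]$. Then \eqref{elem} and Lemma \ref{mult}(i), applied to translates of $f_n$, give $\|v_n\|_\infty\lesssim4^{-n\nu}\|f_n\|_\infty$. So $v=\sum_nv_n$ is almost periodic and has the stated smoothness.

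Suppose that a bounded input $u$, extended by zero to $t<0$, gives $e(t)\to0$. Choose $t_k\to\infty$ such that $v(\cdot+t_k)\to v$ uniformly and $u(\cdot+t_k)\to\tilde u$ weakly$^*$ in $L^\infty(\R)$. The functions $g_i=CT_A(\cdot)b_i$ are integrable and $T_A(t)z_0\to0$. Therefore
\[
g_1*\tilde u=C_rv-g_2*v\quad\text{on }\R .
\]
Let $\theta(s)=\phi_0(s/(2\cdot4^N))$. Convolve this identity with the Schwartz function whose Fourier transform is $\theta(s)/G_1(is)$, and evaluate at $0$. By \eqref{ratio},
\[
\Big|\sum_{n\le N}H\{f_n\}\Big|=|(k_\theta*\tilde u)(0)|\le\|k_{\phi_0}\|_{L^1}\|u\|_\infty
\]
for all $N$, which is a contradiction.

Finally, let $u=Kz+u_1$ with $K$ stabilizing and $u_1$ bounded. Then $u-\kappa*u$ is bounded on $\R_+$, where $\kappa=KT_A(\cdot)b_1\in L^1(\R_+)$. The Laplace transform $KR(\lambda,A)b_1$ of $\kappa$ does not take the value $1$ on $\re\lambda\ge0$, since otherwise $\lambda$ would be an eigenvalue of $A_K$. By the Paley--Wiener theorem \cite[Ch.~2, Theorem~4.1]{GLS}, a kernel with these two properties has an integrable resolvent kernel. So $u$ is bounded, and the previous case applies.
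\end{proof}

\begin{thm}\label{sharp}
Let $\alpha,\nu\ge0$. For each of the following statements there is a plant with $U=V=Y=\C$ and $A$ normal, for which $K=0$ is stabilizing of order $\alpha$, condition $(\mathrm T_\nu)$ holds on $\R$, and the statement is true.
\begin{enumerate}
\item[(a)] Some unregulable almost periodic signal belongs to $W_\beta$ for every $\beta<\nu+\alpha+2$.
\item[(b)] {\rm(N)} holds, and some unregulable almost periodic signal belongs to $W_{\nu+(\alpha+1)/2}$. If $\nu>\alpha+1$, the problem can be taken to be one of pure tracking.
\end{enumerate}
\end{thm}

\begin{proof}
Let $a\in O_n$ and $\lambda=x+is\in\Omega$. If $x<-\eps_n$, then $|s|<4^{n-1}$. Hence
\begin{equation}\label{alt}
x\ge-\eps_n\quad\text{or}\quad|s-a|\ge a/2,
\end{equation}
and in both cases
\begin{equation}\label{den}
|\lambda-ia+2\eps_n|\ge\max\{\eps_n,|s-a|\}.
\end{equation}

(a) Choose $N_n=\lceil n^{-2}4^{n(\alpha+2)}\rceil$ distinct interior points of each $O_n$, and list all of them as $a_1<a_2<\cdots$. Put $\tau_k=\eps_n$ if $a_k\in O_n$. Then $\sum_k\tau_ka_k^{-2}<\infty$. Choose $r_k\in(0,1]$ so that the intervals $[a_k-r_k,a_k+r_k]$ are disjoint and lie in $\bigcup_nO_n$. For a small $\eta>0$, choose $0<\delta_k\le\eta2^{-k}r_k\tau_k$ with $\delta_{k+1}\le\delta_k/2$. Define $\Theta_1$ (upper sign) and $\Theta_2$ (lower sign) as
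\[
\prod_k\Big(1+\frac{2i\tau_k}{a_k}\Big)\frac{\lambda-ia_k\pm\delta_k}{\lambda-ia_k+2\tau_k}.
\]
By \eqref{den}, the $k$-th factor equals
\[
1+\frac{2i\tau_k\lambda}{a_k(\lambda-ia_k+2\tau_k)}+O(2^{-k}),
\]
so the products converge locally uniformly on $\Omega$. They are bounded there, because by \eqref{alt} and $x\ge-1$,
\[
\Big|\frac{\lambda-ia_k}{\lambda-ia_k+2\tau_k}\Big|^2=1-\frac{4\tau_k(x+\tau_k)}{|\lambda-ia_k+2\tau_k|^2}\le1+\frac{16\tau_k}{a_k^2}.
\]
The function $\Theta_1$ has no zero on $i\R$, and
\[
H(s)=\prod_k\frac{i(s-a_k)-\delta_k}{i(s-a_k)+\delta_k}
\]
has modulus one. If $|s-a_k|\le\delta_k$ and $l\ne k$, the $l$-th factor differs from $1$ by at most $2\delta_l/r_l$. Thus
\begin{equation}\label{bubble}
H(a_k+\delta_k\xi)=\frac{i\xi-1}{i\xi+1}+O(\eta),\qquad-1\le\xi\le1 .
\end{equation}

Fix $\gamma\in C_c^\infty(-1,1)$ with $\int\gamma=0$ and $\int\gamma(\xi)\frac{i\xi-1}{i\xi+1}\,d\xi=1$. The function $\psi(t)=\int\gamma(\xi)e^{i\xi t}d\xi$ satisfies $|\psi(t)|\lesssim\min\{|t|,|t|^{-1}\}$. Since the $\delta_k$ are lacunary, $\sum_k|\psi(\delta_kt)|\lesssim1$. Put
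\[
\gamma_n(s)=\frac1{N_n}\sum_{a_k\in O_n}\frac1{\delta_k}\,\gamma\Big(\frac{s-a_k}{\delta_k}\Big).
\]
The Schwartz function $\int\gamma_n(s)e^{ist}ds=N_n^{-1}\sum_{a_k\in O_n}e^{ia_kt}\psi(\delta_kt)$ is uniformly $O(1/N_n)$. By \eqref{bubble}, $\int H\gamma_n=1+O(\eta)$.

By Poisson's formula, the periodization of this Schwartz function with period $2\pi/h$ is the trigonometric polynomial $f_n(t)=h\sum_j\gamma_n(jh)e^{ijht}$. The number $H\{f_n\}$ is a Riemann sum for $\int H\gamma_n$. Taking first $\eta$ and then $h=h(n)$ small, we obtain
\[
\|f_n\|_\infty\lesssim n^24^{-n(\alpha+2)},\qquad\re H\{f_n\}\ge\tfrac12 .
\]
Lemma \ref{real} gives (a).

(b) Let $\sigma_j=\pm1$ be the Rudin--Shapiro signs. They satisfy $|\sum_{j<N}\sigma_je^{ijt}|\le5\sqrt N$ for all $N$ and $t$ \cite{Rudin}. Fix a large integer $p$. For $4^n\ge p$ put $N_n=\lfloor4^n/(p\eps_n)\rfloor$ and $a_{n,j}=4^n+jp\eps_n$, $0\le j<N_n$. Define $\Theta_2=1$ and
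\[
\Theta_1(\lambda)=1+\frac12\sum_{n,j}\sigma_j\Big(\frac{2\eps_n}{\lambda-ia_{n,j}+2\eps_n}\Big)^2 .
\]
Let $\lambda=x+is\in\Omega$. By \eqref{den}, the term $(n,j)$ has modulus at most $4\min\{1,\eps_n^2|s-a_{n,j}|^{-2}\}$. An index $n$ with $\operatorname{dist}(s,O_n)\ge4^{n-1}$ therefore contributes $O(4^{-n}/p)$. There is at most one other $n$, and its terms, apart from one with $a_{n,j}$ nearest to $s$, contribute $O(p^{-2})$. So the series converges locally uniformly and $\Theta_1$ is bounded on $\Omega$. On $i\R$ each term has modulus at most $1$. Hence
\[
|\Theta_1(is)|\ge\tfrac12-O(1/p),\qquad\Theta_1(ia_{n,j})=1+\tfrac12\sigma_j+O(1/p).
\]
Put $f_n(t)=(nN_n)^{-1}\sum_j\sigma_je^{ia_{n,j}t}$, and $f_n=0$ if $4^n<p$. Then $\|f_n\|_\infty\lesssim n^{-1}4^{-n(\alpha+1)/2}$. Since $\sigma_j/(1+\frac12\sigma_j)=\frac43\sigma_j-\frac23$,
\[
H\{f_n\}=\frac1n\Big(-\frac23+O(N_n^{-1/2})+O(1/p)\Big).
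\]
For large $p$ the partial sums are unbounded, and Lemma \ref{real} gives (b).
\end{proof}

We close with two examples.

\begin{exm}[\textbf{Infinitely many outputs}]\label{infinite}
Let $\alpha=0$ and $C_r=0$. For $k\ge1$, realize
\[
G_1(\lambda)=e^{-k(\lambda+1)}(2+\lambda)^{-2},\qquad G_2(\lambda)=-e^{-k}(2+\lambda)^{-2}
\]
as in the proof of Lemma \ref{real}. The bounds are uniform in $k$, so the direct sum is an exponentially stable plant with $U=V=Y=\ell^2$. It satisfies $(\mathrm T_0)$, with $u_k=e^{iks}v_k$.

A solution of the regulator equations on $W_\beta$ would give, for each $v\in W_\beta$, a bounded trajectory on $\R$ with continuous input and $e=0$. This forces $u_k(t)=v_k(t+k)$. Take $v_k(t)=\psi(t-k)$, where $\psi$ is a Schwartz function with compact spectrum and $\psi(0)=1$. Then $v$ belongs to every $W_\beta$, but $u(0)=(1,1,\dots)\notin\ell^2$. So if $\dim Y=\infty$, no number of derivatives suffices in Theorem \ref{main}(a).
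\end{exm}

\begin{exm}[\textbf{A wave equation without geometric control}]
On the unit square, with Dirichlet boundary conditions, consider
\[
\phi_{tt}-\Delta\phi+\mathbf 1_{\mathcal D}\,\phi_t=b\,u(t),\qquad e(t)=\langle\phi_t,b\rangle_{L^2}-v(t).
\]
Here $\mathcal D$ is a nonempty open vertical strip, and $b\in L^2$ does not vanish identically on $\mathcal D$. On $Z=H_0^1\times L^2$, the feedback $K=0$ is stabilizing of order $2$ \cite{LiuRao,AL}. Since $G(0)=0$, we take $\Lambda=\{|s|\ge1\}$.

For $s\in\Lambda$, let $\phi$ solve $(-s^2-\Delta+is\mathbf 1_{\mathcal D})\phi=b$. The energy identity gives $\re G(is)=s^2\|\phi\|_{L^2(\mathcal D)}^2$. Testing the equation with a fixed function in $C_c^\infty(\mathcal D)$ not orthogonal to $b$ gives $1\lesssim s^2\|\phi\|_{L^2(\mathcal D)}$. Hence $|G(is)|\gtrsim s^{-2}$, so that (N) and $(\mathrm T_4)$ hold.

Theorem \ref{main}(b) applies with $\beta=6$. One bounded feedforward operator therefore tracks every reference with spectrum in $\Lambda$ which is bounded and uniformly continuous together with its first six derivatives. With seven such derivatives and $z_0\in D(A)$, the error is $O(t^{-1/2})$. The reference need not be periodic or almost periodic. We do not claim that these exponents are optimal for this particular plant.
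\end{exm}

\end{document}
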